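# Near-Optimal Privacy Watchdogs

Claude

*Autonomous unpublished manuscript*

***Abstract*—A privacy watchdog scores each sample by what it reveals about a private feature. The original watchdog suppresses high-scoring samples, which may miss the target privacy level or destroy all utility. We show that a sample-wise score nearly determines the optimal trade-off. For a private feature with $k$ values, the least information lost by an $\varepsilon$-lift private mechanism equals the expected excess of the score over $\varepsilon$, up to $\log(1+\log k/\min\{\varepsilon,\varepsilon^2\})+14$ nats. A mechanism attaining this bound can be computed in deterministic polynomial time. For each fixed $\varepsilon$, the error term is optimal up to a universal constant, both for this formula and, under a standard complexity assumption, for all polynomial-time algorithms. We also obtain a single-letter formula for the information that can be released from an i.i.d. dataset.**

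## I. Introduction

A curator, Carol, holds a record $X$ that is correlated with a private feature $S$. She knows $P_{S,X}$ and must compute a release $Y$ from $X$ alone. No outcome of $Y$ may change the probability of any value of $S$ by more than a factor $e^{\varepsilon}$. How much information about $X$ must Carol give up, and can she efficiently find a release that gives up little more?

Hsu, Asoodeh and Calmon [1] approached this task through the *lift*

$$l(s,x)\triangleq\frac{P_{S|X}(s|x)}{P_S(s)}.$$

Their *privacy watchdog* discloses the samples in $\mathcal X_\varepsilon\triangleq\{x:|\log l(s,x)|\le\varepsilon\ \forall s\}$ and replaces the others by independent draws from $\mathcal X_\varepsilon^c$. Their main guarantee [1, Prop. 2] is $\gamma$-lift privacy for an explicit $\gamma$. This $\gamma$ always exceeds $\varepsilon$, and it is not finite once $e^\varepsilon P_X(\mathcal X_\varepsilon)\ge1$. The guarantee does not compare the utility $I(X;Y)$ with the best possible.

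In this paper, we use the score $\omega(x)\triangleq\max_s\log l(s,x)$ to decide how thoroughly a sample is hidden among decoys. The resulting watchdog is $\varepsilon$-lift private for every $P_{S,X}$ and every $\varepsilon>0$. Its utility is within $\Delta(k,\varepsilon)+14$ nats of the optimum over *all* $\varepsilon$-lift private mechanisms (Theorem 1), where $k=|\mathcal S|$ and

$$\Delta(k,\varepsilon)\triangleq\log\Big(1+\frac{\log k}{\psi(\varepsilon)}\Big),\qquad \psi(\varepsilon)\triangleq\min\{\varepsilon,\varepsilon^2\}.$$

For fixed $\varepsilon$, this gap is $\log\log k+O(1)$, whatever the size of $\mathcal X$. The original watchdog can miss the optimum by order $\log k$. We also prove that no polynomial-time algorithm improves our gap by more than a universal constant, unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{O(\log\log n)})$ (Theorem 2).

The watchdog has been refined several times. Sadeghi et al. [2] found its exact privacy level, and Zarrabian et al. [3] raised its utility with heuristics that process the flagged symbols in groups. An optimal mechanism can be found by enumerating the vertices of a polytope [4], [5], which takes exponential time in general. Other work treats small $\varepsilon$ by local approximation [6], or the case $S=X$ under a one-sided constraint [7]. At zero leakage, Coban et al. [8] showed that deciding whether utility $H(X|S)$ is attainable is NP-complete. To our knowledge, the best general additive guarantee previously available in polynomial time was $\log k$, which follows from the perfectly private construction of [4], and no hardness of approximation was known.

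Section II gives the converse bound. Section III presents the mechanism and its optimality, and Section IV treats entire datasets. Proofs are in the Appendix.

### A. Notation

Alphabets are finite, $P_S$ and $P_X$ have full support, and $k\ge2$. Logarithms are natural, $(a)_+=\max\{a,0\}$, and $[M]=\{1,\dots,M\}$. Throughout,

$$b\triangleq e^\varepsilon,\qquad \Lambda(x)\triangleq e^{\omega(x)},\qquad r(x)\triangleq\max\{1,\Lambda(x)/b\}.$$

The identities $\sum_sP_S(s)l(s,x)=1$ and $\mathbb E\,l(s,X)=1$ give $\Lambda\ge1$ and $\mathbb E\Lambda(X)\le k$. A mechanism is a channel $P_{Y|X}$ with $S-X-Y$. The lift of its output is

$$l(s,y)=\sum_xP_{X|Y}(x|y)\,l(s,x).\tag{1}$$

Any representation of $P_X$ as a finite mixture defines a mechanism whose posteriors are the mixture components.

## II. Lift-Based Limit on Utility

We first define the optimal trade-off and then bound it by the scores of individual samples.

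### A. ε-Lift Privacy

**Definition 1.** Following [1], $Y$ is an $\varepsilon$-lift private version of $S$ if $1/b\le l(s,y)\le b$ for all $s$ and all $y$ of positive probability. The *optimal loss* and the *excess risk* are

$$\mathsf L_\varepsilon\triangleq\inf H(X|Y),\qquad \mathsf R_\varepsilon\triangleq\mathbb E(\omega(X)-\varepsilon)_+=\mathbb E\log r(X),$$

where the infimum is over $\varepsilon$-lift private mechanisms.

The optimal utility is thus $H(X)-\mathsf L_\varepsilon$.

**Lemma 1.** *If $l(s,y)\le b$ for all $s,y$, then $H(X|Y)\ge\mathsf R_\varepsilon$.*

*Proof.* See Appendix A. □

Since $\mathbb E\,\omega(X)\ge I(S;X)$, this sharpens the usual privacy funnel bound $I(X;Y)\le H(X|S)+\varepsilon$.

### B. Other Leakage Measures

The score $\omega(x)$ is the pointwise maximal leakage of the outcome $x$ [9]. Our lower bounds use only the constraint $l(s,y)\le b$, while our mechanisms satisfy both constraints. Theorems 1 and 2 therefore also hold when privacy is measured by pointwise maximal leakage about $S$.

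## III. Decoy-Based Privacy Watchdog

The watchdog defined next surrounds the sample with decoys and then tests the whole crowd. Risky symbols are used as decoys more often, so their presence in a crowd reveals less.

### A. The Mechanism

**Definition 2.** Given $c:\mathcal X\to[1,\infty)$ and $q\in(0,1)$, let

$$m=\lceil\mathbb Ec(X)\rceil,\qquad Q(x)=\frac{c(x)P_X(x)}{\mathbb Ec(X)},\qquad w(x)=\frac{P_X(x)}{mQ(x)}\le\frac1{c(x)}.$$

For a *crowd* $y=(y_0,\dots,y_m)\in\mathcal X^{m+1}$, put $W(y)=\sum_jw(y_j)$ and $W_s(y)=\sum_jw(y_j)l(s,y_j)$. The crowd *passes* if

$$W(y)\le2\qquad\text{and}\qquad\frac1{qb}\le\frac{W_s(y)}{W(y)}\le qb\quad\forall s.$$

In one trial, the *decoy watchdog* puts its input $x$ in a uniformly random position and fills the other $m$ positions with i.i.d. draws from $Q$. It repeats the trial until a crowd passes, and releases that crowd.

A trial is a step of importance resampling with one retained sample [10], or a weighted form of subset selection [11]. Sampling about $\varepsilon^{-2}\log k$ points to preserve $k$ averages is a classical idea [12]. The test turns such an approximate guarantee into an exact one.

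**Lemma 2.** *If a trial passes with probability at least $q$ for every input, then the decoy watchdog is $\varepsilon$-lift private and*

$$H(X|Y)\le\mathbb E\log c(X)+\log\frac{2m}{\mathbb Ec(X)}.$$

*Proof.* See Appendix B. □

Choosing $c$ from the scores gives our main result.

**Theorem 1.** *For every $P_{S,X}$ and every $\varepsilon>0$, there is an $\varepsilon$-lift private mechanism with*

$$\mathsf R_\varepsilon\ \le\ \mathsf L_\varepsilon\ \le\ H(X|Y)\ \le\ \mathsf R_\varepsilon+\Delta(k,\varepsilon)+14.$$

*If the table $P_{S,X}$ and the number $e^\varepsilon$ are rational, the transition matrix of such a mechanism can be computed deterministically in time polynomial in their encoding length.*

*Proof.* See Appendix C. □

Thus a sample costs about as many nats as its score exceeds the budget. Very small lifts, which also cause flags in [1], affect only the error term. We have not optimized the constant 14, and for small $k$ the bound $\mathsf L_\varepsilon\le\log k$ from [4] is better.

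The mechanism can also keep the main feature of the original watchdog, namely that low-risk samples are published unchanged. The overhead is then paid only on flagged samples.

**Corollary 1.** *Let $d=\max_s|P_{X|S}(\mathcal X_\varepsilon^c|s)-P_X(\mathcal X_\varepsilon^c)|$, and set*

$$\delta=\frac{d}{d+1-e^{-\varepsilon/2}},\qquad \beta=\delta+(1-\delta)P_X(\mathcal X_\varepsilon^c).$$

*There is an $\varepsilon$-lift private mechanism that discloses each $x\in\mathcal X_\varepsilon$ unchanged with probability $1-\delta$ and satisfies*

$$H(X|Y)\le\mathsf R_\varepsilon+\beta\,\big(\Delta(k,\varepsilon)+\varepsilon+16\big).$$

*Proof.* See Appendix D. □

### B. Complexity of the Privacy Funnel

Computing $\mathsf L_\varepsilon$ is the privacy funnel problem under a lift constraint [5]. We say that an algorithm *solves it within $D$* if it returns either an interval of length at most $D$ containing $\mathsf L_\varepsilon$, or an $\varepsilon$-lift private transition matrix with $H(X|Y)\le\mathsf L_\varepsilon+D$.

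**Theorem 2.** *There is a universal constant $C$ such that the following hold for every fixed $\varepsilon>0$ with $e^\varepsilon$ rational.*

1) *There are distributions with arbitrarily large $k$ for which $\mathsf L_\varepsilon\ge\mathsf R_\varepsilon+\Delta(k,\varepsilon)-C$.*
2) *Unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{O(\log\log n)})$, no polynomial-time algorithm solves the problem within $\Delta(k,\varepsilon)-C$ on all inputs with sufficiently large $k$.*
3) *Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm solves it within any constant.*

*Proof.* See Appendix E. □

Since $C$ does not depend on $\varepsilon$, both the $\log\log k$ term and the dependence on $\varepsilon$ in Theorem 1 are sharp for large $k$.

## IV. Privacy Watchdog for Entire Datasets

Suppose now that Carol holds $n$ i.i.d. records and must protect the whole vector $S^n$. There are $k^n$ private values, so for fixed $\varepsilon$ the error in Theorem 1 is only $O(\log n)$.

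### A. A Single-Letter Formula

Let $\mathsf U_n(\varepsilon)$ be the supremum of $I(X^n;Y)$ over mechanisms for which $Y$ is an $\varepsilon$-lift private version of $S^n$.

**Corollary 2.** *For every fixed $\varepsilon>0$,*

$$\mathsf U_n(\varepsilon)=n\,\mathbb E\Big[\log\frac1{\max_sP_{X|S}(X|s)}\Big]+O(\log n).\tag{2}$$

*More generally, if $\varepsilon_n/n\to\rho\in[0,\infty)$ and $\varepsilon_n\ge e^{-o(n)}$, then*

$$\mathsf U_n(\varepsilon_n)/n\ \to\ H(X)-(\mathbb E\,\omega(X)-\rho)_+.$$

*Proof.* See Appendix F. □

Formula (2) also holds under $\varepsilon$-local differential privacy with respect to $S^n$, which lies between $\varepsilon/2$-lift and $\varepsilon$-lift privacy [5, Lemma 1]. The construction is polynomial in the size of the joint table, and hence exponential in $n$.

### B. An Example

Let $S$ be a uniform bit, and let $X$ be $S$ flipped with probability $1/4$. Every $x^n$ has score $n\log(3/2)$. For fixed $\varepsilon$ and large $n$, the watchdog of [1] flags every $x^n$ and has utility zero. Perfect privacy also gives utility zero, because the lift matrix is invertible and (1) then forces every posterior to equal the prior. The decoy watchdog has utility $n\log(4/3)-O(\log n)$, and no $\varepsilon$-lift private mechanism exceeds $n\log(4/3)+\varepsilon$.

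## Appendix

### A. Proof of Lemma 1

All terms in (1) are nonnegative, so $P_{X|Y}(x|y)\Lambda(x)\le b$. Together with $P_{X|Y}(x|y)\le1$, this gives $-\log P_{X|Y}(x|y)\ge\log r(x)$. Taking expectations proves the lemma.

### B. Proof of Lemma 2

Let $\mu=Q^{m+1}$, and let $N_x(y)$ count the occurrences of $x$ in $y$. On input $x$, a trial produces $y$ with probability

$$\frac{\mu(y)N_x(y)}{(m+1)Q(x)}.\tag{3}$$

Let $\alpha(x)\in[q,1]$ be the probability that this trial passes. For every passing $y$,

$$P_{X,Y}(x,y)=\frac m{m+1}\,\mu(y)\,\frac{N_x(y)w(x)}{\alpha(x)}.$$

By (1),

$$l(s,y)=\frac{\sum_jw(y_j)l(s,y_j)/\alpha(y_j)}{\sum_jw(y_j)/\alpha(y_j)}\in\Big[q\frac{W_s(y)}{W(y)},\ \frac1q\frac{W_s(y)}{W(y)}\Big]\subseteq[1/b,b].$$

Next, $x\mapsto N_x(y)w(x)/W(y)$ is a probability distribution. Entropy is at most cross-entropy, and $N_X(Y)\ge1$, so

$$H(X|Y)\le\mathbb E\log\frac{W(Y)}{w(X)}\le\mathbb E\log\frac{2m\,c(X)}{\mathbb Ec(X)}.$$

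This proves the lemma. The argument applies to any $\mu$ for which (3) is a probability distribution for each $x$.

### C. Proof of Theorem 1

The lower bound is Lemma 1. Write $\Delta=\Delta(k,\varepsilon)$.

We need Chernoff's bound in the following form. Let $u:\mathcal X\to[0,1]$, let $Z$ be the sum of $u$ over the $m$ decoys, and let $\bar Z=m\mathbb E_Qu$. For $\lambda>0$, put $\varphi=1+(\lambda-1)u$. Convexity gives $\lambda^u\le\varphi$, so

$$\mathbb E\lambda^Z\le\mathbb E\prod_{\text{decoys}}\varphi=(\mathbb E_Q\varphi)^m\le e^{(\lambda-1)\bar Z}.\tag{4}$$

Let $J(\lambda)=\lambda\log\lambda-\lambda+1$. By Markov's inequality, $e^{-\bar ZJ(\lambda)}$ bounds $\Pr\{Z\ge\lambda\bar Z\}$ for $\lambda>1$ and $\Pr\{Z\le\lambda\bar Z\}$ for $\lambda<1$. We use $J(1\pm\eta)\ge\eta^2/3$ for $0<\eta<1$, and the identity $m\mathbb E_Q[wg]=\mathbb Eg(X)$ for any function $g$.

*Case 1: $b<1+2/k$.* Here we use the construction of [4]. Consider the polytope

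$$\Big\{p\ge0:\sum_xp(x)l(s,x)=1\ \ \forall s\Big\}.$$

Averaging the equations over $P_S$ shows that its elements are distributions. It contains $P_X$, and its vertices have at most $k$ nonzero entries. Write $P_X$ as a mixture of vertices, which takes polynomial time by the algorithmic form of Carathéodory's theorem [13]. The resulting mechanism has all lifts equal to 1 and $H(X|Y)\le\log k$. Since $\varepsilon<2/k\le1$, we have $e^\Delta\ge k^2(\log k)/4\ge k/3$. Hence $\log k\le\Delta+2$.

*Case 2: $1+2/k\le b\le512$.* Take

$$\eta=\frac{1-1/b}4,\qquad q=1-\eta,\qquad M=\Big\lceil\frac3{\eta^2}\log\frac{2k}\eta\Big\rceil,\qquad c=M\Lambda.$$

For each $s$, the function $u=Mw\,l(s,\cdot)$ takes values in $[0,1]$ and has $\bar Z=M$. Except with probability $2ke^{-M\eta^2/3}\le\eta$, the decoys contribute between $1-\eta$ and $1+\eta$ to every $W_s$. The input contributes at most $1/M\le\eta$. Then every $W_s$ lies in $[1-\eta,1+2\eta]$, and so does $W=\sum_sP_S(s)W_s$. The crowd passes because $1+2\eta\le2$ and

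$$\frac{1+2\eta}{1-\eta}\le\frac{1-\eta}{1-4\eta}=qb.$$

Since $\mathbb E\log\Lambda(X)\le\mathsf R_\varepsilon+\varepsilon$ and $m/\mathbb Ec(X)\le1+1/M$, Lemma 2 gives

$$H(X|Y)\le\mathsf R_\varepsilon+\log\big(1024(M+1)\big).$$

In this case $1/k\le\varepsilon\le6.24$ and $\eta\ge0.158\min\{\varepsilon,1\}$. Therefore

$$M\le\begin{cases}1+121\varepsilon^{-2}\log(13k^2)\le1+726\,\varepsilon^{-2}\log k,&\varepsilon\le1,\\ 1+121\log(13k)\le312+756\,\varepsilon^{-1}\log k,&\varepsilon>1.\end{cases}$$

So $M+1\le760e^\Delta$, and the claim follows from $\log(1024\cdot760)<14$.

*Case 3: $b>512$.* We use two scales of weights, the finer of which keeps the lifts away from zero. The mechanism first draws an independent bit $K$ with $\Pr\{K=1\}=\tau\triangleq8/b$. It then runs the decoy watchdog on $(X,K)$, whose lift is still $l(s,X)$. Take $q=1/2$ and

$$M=\Big\lceil32+\frac{16\log k}\varepsilon\Big\rceil,\quad M'=\lceil\varepsilon\rceil M,\quad c(x,0)=Mr(x),\quad c(x,1)=\frac{M'\Lambda(x)}\tau.$$

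As $c\ge Mr$, the functions

$$Mw,\qquad \frac Mb\,w\,l(s,\cdot),\qquad \frac{M'}\tau\,1_{\{K=1\}}\,w\,l(s,\cdot)$$

take values in $[0,1]$. Their sums over the decoys have means $M$, $M/b$ and $M'$. Apply Chernoff's bound with $\lambda=1\pm\frac12$, $\lambda=b/8$ and $\lambda=\frac12$, respectively. With all sums taken over the decoys,

$$\begin{aligned}
\Pr\Big\{\sum w\notin[\tfrac12,\tfrac32]\Big\}&\le2e^{-M/12},\\
\Pr\Big\{\sum w\,l(s,\cdot)\ge b/8\Big\}&\le e^{-M(\varepsilon-\log(8e))/8}\le e^{-M\varepsilon/16},\\
\Pr\Big\{\sum w\,l(s,\cdot)\le4/b\Big\}&\le e^{-M'/12}\le e^{-M\varepsilon/16}.
\end{aligned}$$

The union of these events over all $s$ has probability at most $2e^{-8/3}+2e^{-2\varepsilon}<1/2$. The input adds at most $1/32$ to $W$ and at most $b/32$ to $W_s$. Outside the union, $W\in[1/2,2]$ and $W_s\in[4/b,b/4]$, so the crowd passes.

Since $\Lambda\le br$,

$$\mathbb E\log c(X,K)\le\mathsf R_\varepsilon+\log M+\tau\log\frac{\lceil\varepsilon\rceil b}{\tau}\le\mathsf R_\varepsilon+\log M+\frac{24\varepsilon}b.$$

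The last term is below 1, and $M\le34e^\Delta$. Lemma 2 gives $H(X|Y)\le H(X,K|Y)\le\mathsf R_\varepsilon+\Delta+6$.

*Computation.* In Cases 2 and 3, the bound $\mathbb E\Lambda(X)\le k$ shows that $m$ is polynomial in the input length. Ceilings of logarithmic expressions may be overshot by one without affecting the final bounds, so low-precision arithmetic suffices for them. All other parameters are rational.

It remains to replace $Q^{m+1}$ by a distribution with polynomial support. We do this by repeated support reduction, in the spirit of [14]. In Case 3, read $\mathcal X\times\{0,1\}$ for $\mathcal X$.

Let $\Phi$ consist of the constant 1 and the at most $2k+2$ functions $\varphi$ used in (4). For a tuple $y$, $\varphi\in\Phi$ and $x\in\mathcal X$, define

$$F_\varphi(y)=\prod_j\varphi(y_j),\qquad G_{\varphi,x}(y)=\sum_j1_{\{y_j=x\}}\prod_{j'\ne j}\varphi(y_{j'}).$$

We build distributions $\mu_i$ on $\mathcal X^i$ that match the expectations under $Q^i$:

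$$\mathbb E_{\mu_i}F_\varphi=(\mathbb E_Q\varphi)^i,\qquad\mathbb E_{\mu_i}G_{\varphi,x}=iQ(x)(\mathbb E_Q\varphi)^{i-1}.\tag{5}$$

Start with $\mu_1=Q$. Appending a symbol $x'$ turns $F_\varphi$ into $F_\varphi\varphi(x')$ and $G_{\varphi,x}$ into $G_{\varphi,x}\varphi(x')+F_\varphi1_{\{x'=x\}}$. Hence $\mu_i\times Q$ satisfies (5) at $i+1$. Let $\mu_{i+1}$ be a basic nonnegative solution of these equations on $\operatorname{supp}(\mu_i)\times\mathcal X$. It has at most $|\Phi|(|\mathcal X|+1)$ atoms. The coefficients and right-hand sides have polynomial bit length, regardless of the weights of $\mu_i$. Linear programming therefore yields $\mu=\mu_{m+1}$ in polynomial time.

On input $x$, let a trial choose a crowd $y$ and a position $j$ with probability $\mu(y)1_{\{y_j=x\}}/((m+1)Q(x))$, and call the other positions decoys. By (5) with $\varphi=1$, these probabilities sum to one, and $y$ has law (3). By (5) for the remaining $\varphi$, the equality in (4) still holds. All the tail bounds and Lemma 2 therefore remain valid. The transition matrix is obtained by restricting (3) to passing crowds, normalizing, and in Case 3 averaging over $K$.

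### D. Proof of Corollary 1

Flag every sample in $\mathcal X_\varepsilon^c$, and flag a sample in $\mathcal X_\varepsilon$ with probability $\delta$. The flag event $E$ has probability $\beta$. Disclose unflagged samples. Their lifts are unchanged, so they lie in $[1/b,b]$. If $\beta=0$, we are done. Otherwise,

$$|\Pr\{E|S=s\}-\beta|\le(1-\delta)d=\delta(1-e^{-\varepsilon/2})\le\beta(1-e^{-\varepsilon/2}),$$

so $P_{S|E}(s)/P_S(s)\in[e^{-\varepsilon/2},e^{\varepsilon/2}]$.

On $E$, apply Theorem 1 to $P_{S,X|E}$ with budget $\varepsilon/2$, using fresh output symbols. The overall lift is the product of the conditional lift and $P_{S|E}(s)/P_S(s)$, so it lies in $[1/b,b]$.

Conditioning on $E$ leaves $P_{S|X}$ unchanged, so the conditional score is at most $\omega(x)+\varepsilon/2$. The conditional excess risk is then at most $\mathbb E[\omega(X)|E]\le\mathsf R_\varepsilon/\beta+\varepsilon$. Also, $\Delta(k,\varepsilon/2)\le\Delta(k,\varepsilon)+\log4$. Multiplying the conditional loss by $\beta$ proves the claim.

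### E. Proof of Theorem 2

Notation introduced here is local to this proof, and $\psi=\psi(\varepsilon)$. We use the coloring game of [15], in which permuting colors makes each answer uniform. Color permutations also appear in [8]. Our private values are modeled on partition systems [16] and signed hashing [17].

*1) The game.* We use the following result [15]; see also [18, Sec. 2]. For some constant $\zeta>0$, it is NP-hard to distinguish 3-colorable 5-regular graphs from *far* ones, in which every 3-coloring leaves at least a fraction $\zeta$ of the edges monochromatic. We may assume $\zeta\le1/5$.

Let $G$ be a 5-regular graph on $n$ vertices. Let $U$ be the set of $t$-tuples of edges and $V$ the set of $t$-tuples of vertices, and put $N=|U|$. Write $u\in\Gamma(v)$ if each coordinate of $v$ is an endpoint of the corresponding coordinate of $u$. Then $|\Gamma(v)|=5^t$. Choosing $v$ uniformly and then $u\in\Gamma(v)$ uniformly makes $u$ uniform.

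Let $\Sigma_u$ consist of the $6^t$ ways to color the two endpoints of each coordinate of $u$ differently. Restriction to $v$ is a $2^t$-to-one map $\pi_{uv}:\Sigma_u\to\mathcal A\triangleq[3]^t$. Two provers receive such a random $u$ and $v$, respectively, and answer $\sigma\in\Sigma_u$ and $a\in\mathcal A$. They win if $\pi_{uv}(\sigma)=a$.

If $G$ is far, they win with probability at most $1-\zeta/2$ when $t=1$. By the parallel repetition theorem [19], they win with probability at most $e^{-c_0t}$ in general, for a universal $c_0>0$. Let $T$ be a power of two, sufficiently large in terms of $\varepsilon$ alone, and take $t=\lceil(4/c_0)\log T\rceil$. The winning probability for a far graph is then at most $T^{-4}$, and $N\ge b$.

*2) The distribution.* Let $X$ be uniform on $\{(u,\sigma):u\in U,\ \sigma\in\Sigma_u\}$. For each $v$, create a private value $(v,f)$ for every map $f:\mathcal A\to\Gamma(v)$ of the following two types.

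- **Type I:** $f(a)=u_{g(h(a))}$. Here $2\le B\le\sqrt T$, the elements $u_1,\dots,u_B\in\Gamma(v)$ are arbitrary, and $M_B$ is the largest power of two not exceeding $T/\log B$. The map $h:\mathcal A\to[M_B]$ belongs to a pairwise independent family, and $g:[M_B]\to[B]$ is arbitrary.
- **Type II:** $f(a)=u_{\xi(a)g(h(a))}$. Here $u_{+1},u_{-1}\in\Gamma(v)$ and $g:[T]\to\{\pm1\}$ are arbitrary. The map $h:\mathcal A\to[T]$ belongs to a pairwise independent family, and $\xi:\mathcal A\to\{\pm1\}$ to a 4-wise independent family.

Polynomials of degree at most three over a binary field give such families, with uniform marginals and size $T^{O(1)}$. Define

$$l\big((v,f),(u,\sigma)\big)=N\,1_{\{u\in\Gamma(v),\ f(\pi_{uv}(\sigma))=u\}}.$$

For each $(v,f)$, exactly $3^t2^t$ of the $N6^t$ symbols have nonzero lift, so the lift has mean one.

Let these private values share total probability $p_0=(1-1/b)/N$ equally, and let $\bar l(x)\in[0,N]$ be their average lift. Add one value $s_0$ with probability $1-p_0$ and

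$$l(s_0,x)=\frac{1-p_0\bar l(x)}{1-p_0}\in[1/b,b].$$

Then $P_S(s)P_X(x)l(s,x)$ is a rational joint distribution with the stated marginals and lifts. The constraints for $s_0$ hold for every mechanism. Since $B^{M_B}\le e^T$, $5^{tB}=e^{o(T)}$ and $\Lambda\le N$, we have

$$n^t\le k\le n^te^{2T},\qquad\mathsf R_\varepsilon\le\log(N/b).\tag{6}$$

Write a posterior as $z(u,\sigma)/N$. Put $z_u=\sum_\sigma z(u,\sigma)$, so that $\mathbb E_uz_u=1$. For fixed $v$ and $u\in\Gamma(v)$, let $\nu_u(a)=\sum_{\sigma:\pi_{uv}(\sigma)=a}z(u,\sigma)$. By (1), the lift of the posterior at $(v,f)$ is

$$\sum_{a\in\mathcal A}\nu_{f(a)}(a).\tag{7}$$

*3) Colorable graphs.* Fix a proper coloring, and permute its colors uniformly and independently in each of the $t$ coordinates. This gives answers $\sigma_u$ and $a_v$ that always win, with each $\sigma_u$ uniform on $\Sigma_u$. Independently, choose a uniformly random set $U_0\subseteq U$ of size $\lceil N/b\rceil$. Put

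$$z_u=\frac1b+\Big(1-\frac1b\Big)\frac{N\,1_{\{u\in U_0\}}}{|U_0|},\qquad z(u,\sigma)=z_u1_{\{\sigma=\sigma_u\}}.$$

These posteriors average to $P_X$. Their lift (7) equals $z_{f(a_v)}\in[1/b,b]$. Each is a mixture of two uniform distributions, so its entropy is at most $\log2+(1-1/b)\log(2N/b)+(1/b)\log N$. Hence

$$\mathsf L_\varepsilon\le\log(N/b)+2.\tag{8}$$

*4) Far graphs.* Fix any posterior for which (7) is always at most $b$. We bound its entropy from below. Constant maps $f$ give $z_u\le b$. Let

$$\theta_0=b\psi/T,\qquad\theta_1=8b(1+\varepsilon)/T,$$

so that $\theta_0\le\theta_1\le b$. For $\theta\in[\theta_0,b]$, define the heavy answers and their total probability by

$$D_u=\{\sigma:z(u,\sigma)\ge\theta\},\qquad F(\theta)=\mathbb E_u\sum_{\sigma\in D_u}z(u,\sigma)\le1.$$

For fixed $v$, let $A_u=\pi_{uv}(D_u)$, so that $|A_u|\le|D_u|\le z_u/\theta$. With $u,u'$ independent and uniform on $\Gamma(v)$, put

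$$\bar z_v=\mathbb Ez_u,\qquad\mu_v=\mathbb E\,\nu_u(A_u),\qquad\kappa_v=\mathbb E\,\nu_u(A_{u'}).$$

Then $\mu_v\le\bar z_v\le b$, $\mathbb E_v\bar z_v=1$, and $F(\theta)\le\mathbb E_v\mu_v$.

Consider the following strategy. On question $u'$, the first prover answers uniformly from $D_{u'}$. On question $v$, the second picks $u\in\Gamma(v)$ uniformly and answers $a$ with probability $\nu_u(a)/b$. In all remaining cases they answer arbitrarily. They win with probability at least $\theta\,\mathbb E_v\kappa_v/b^2$. For large $T$, it follows that

$$\mathbb E_v\kappa_v\le b^2T^{-4}/\theta_0\le T^{-2}.\tag{9}$$

*Type I constraints.* Let $\theta\ge\theta_1$ and $\lambda=\min\{\sqrt{\theta/\theta_1},\log T\}\ge1$. Fix $v$ with $\bar z_v\ge1/\lambda$, and take $B=1+\lfloor\lambda b/\bar z_v\rfloor$. Then $2\le B\le2\lambda^2b\le\sqrt T$ and $\log B\le2\lambda(1+\varepsilon)$. Consequently,

$$\theta M_B\ge\lambda^2\theta_1\frac T{2\log B}\ge2\lambda b\ge2(B-1)\bar z_v.\tag{10}$$

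Choose $u_1,\dots,u_B$ and $h$ independently and uniformly. Call a pair $(i,a)$ with $a\in A_{u_i}$ *isolated* if $h(a)\notin h(A_{u_j})$ for all $j\ne i$. Isolated pairs with the same value $h(a)$ have the same index $i$. So some $g$ satisfies $g(h(a))=i$ for all isolated pairs, and (7) gives

$$\sum_{(i,a)\text{ isolated}}\nu_{u_i}(a)\le b.$$

Over the choice of $h$, a pair fails to be isolated with probability at most $\sum_{j\ne i}\big(1_{\{a\in A_{u_j}\}}+|A_{u_j}|/M_B\big)$. Taking expectations and using (10),

$$b\ge B\Big[\mu_v-(B-1)\kappa_v-\mu_v\frac{(B-1)\bar z_v}{\theta M_B}\Big]\ge B\Big[\frac{\mu_v}2-\sqrt T\kappa_v\Big].$$

Since $B\ge\lambda b/\bar z_v$, we get $\mu_v\le2\bar z_v/\lambda+2\sqrt T\kappa_v$. Every other $v$ has $\mu_v\le\bar z_v<1/\lambda$. Averaging over $v$ and using (9),

$$F(\theta)\le\frac3\lambda+2T^{-3/2}\le3\sqrt{\frac{\theta_1}\theta}+\frac4{\log T},\qquad\theta_1\le\theta\le b.\tag{11}$$

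*Type II constraints.* These are needed only for $\varepsilon\le1$, which we assume in this step. Fix $v$ and $u_{\pm1}\in\Gamma(v)$, and put $d=\nu_{u_{+1}}-\nu_{u_{-1}}$. Maximizing (7) over $g$ gives, for every $h$ and $\xi$,

$$\sum_{j\in[T]}|Z_j|\le2b-z_{u_{+1}}-z_{u_{-1}},\qquad Z_j\triangleq\sum_{a:h(a)=j}\xi(a)d(a).\tag{12}$$

By 4-wise independence, $\mathbb E_\xi Z_j^4\le3(\mathbb E_\xi Z_j^2)^2$. Hölder's inequality then gives $\mathbb E_\xi|Z_j|\ge(\mathbb E_\xi Z_j^2/3)^{1/2}$, as in [20]. Let $A=A_{u_{+1}}$ and $n_j=|A\cap h^{-1}(j)|$. Applying Cauchy–Schwarz for each $j$,

$$\mathbb E_\xi\sum_j|Z_j|\ge\sum_{a\in A}\frac{|d(a)|}{\sqrt{3n_{h(a)}}}.$$

Pairwise independence gives $\mathbb E_hn_{h(a)}\le1+b/(\theta T)$. By Jensen's inequality and (12),

$$\nu_{u_{+1}}(A)-\nu_{u_{-1}}(A)\le\sqrt{3\Big(1+\frac b{\theta T}\Big)}\,\big(2b-z_{u_{+1}}-z_{u_{-1}}\big).$$

Average over $v$ and independent $u_{\pm1}$. The left side becomes $\mathbb E_v\mu_v-\mathbb E_v\kappa_v$, and the last factor becomes $2(b-1)\le4\varepsilon$. Since $\theta_0=b\varepsilon^2/T$, (9) yields

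$$F(\theta)\le7\sqrt{\varepsilon^2+\theta_0/\theta}+T^{-2}\le8\varepsilon+7\sqrt{\theta_0/\theta}.\tag{13}$$

*The entropy.* For $0<z\le b$, we have $\log z\le\log\theta_0+\int_{\theta_0}^b1_{\{z\ge\theta\}}\,d\theta/\theta$. The entropy of the posterior therefore satisfies

$$\log N-\mathbb E_u\sum_\sigma z(u,\sigma)\log z(u,\sigma)\ \ge\ \log\frac N{\theta_0}-\int_{\theta_0}^bF(\theta)\frac{d\theta}\theta.$$

By (11), the integral over $[\theta_1,b]$ is at most $6+4$. If $\varepsilon>1$, the integral over $[\theta_0,\theta_1]$ is at most $\log16$, since $F\le1$. If $\varepsilon\le1$, then by (13) it is at most $14+8\varepsilon\log(16/\varepsilon^2)<37$. This holds for every admissible posterior, so

$$\mathsf L_\varepsilon\ge\log(N/b)+\log(T/\psi)-47.\tag{14}$$

*5) Conclusion.* The bounds (8) and (14) differ by $\log(T/\psi)-49$. An algorithm that solves the problem within $\log(T/\psi)-50$ therefore distinguishes colorable graphs from far ones. If it returns a transition matrix, we evaluate $H(X|Y)$ to accuracy $1/4$.

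For constant $T$, the reduction runs in polynomial time. Since $T$ can be arbitrarily large, part 3 follows.

Now let $T$ be the least power of two that is at least $\log n\log\log n$, with $n$ large. Then $t=O(\log\log n)$, and the reduction runs in time $n^{O(\log\log n)}$. By (6), $\log k\le C_1T$ for a universal $C_1$. As $T\ge\psi$,

$$\Delta(k,\varepsilon)\le\log(T/\psi)+\log(C_1+1).$$

Part 2 follows with $C=50+\log(C_1+1)$.

Finally, disjoint unions of copies of $K_6$ are 5-regular and far, since every 3-coloring of $K_6$ has at least 3 monochromatic edges out of 15. Applying (6) and (14) to these graphs proves part 1.

### F. Proof of Corollary 2

The lift of a product distribution factorizes, so the score of $x^n$ is $\sum_i\omega(x_i)$. Theorem 1, with $k^n$ private values, gives

$$0\le nH(X)-\mathbb E\Big(\sum_{i=1}^n\omega(X_i)-\varepsilon\Big)_+-\mathsf U_n(\varepsilon)\le\log\Big(1+\frac{n\log k}{\psi(\varepsilon)}\Big)+14.$$

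Since $\omega\ge0$, the expectation is within $\varepsilon$ of $n\mathbb E\,\omega(X)$. Moreover, $H(X)-\mathbb E\,\omega(X)=-\mathbb E\log\max_sP_{X|S}(X|s)$. This proves (2).

For the second claim, the right-hand side above is $o(n)$ at $\varepsilon=\varepsilon_n$. The scores are bounded, so by the law of large numbers the expectation divided by $n$ tends to $(\mathbb E\,\omega(X)-\rho)_+$.
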